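# Particle Thresholds for Blade: Sharp Limits of Span-confined Likelihood Steps under a Gaussian Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative-free sampler Blade alternates an ensemble likelihood step with a diffusion prior step, using far fewer particles $J$ than dimensions $n$. Its main likelihood step cannot leave the affine hull of the particles, and the noise of the prior step is expected to compensate. We determine how far it can compensate when the prior is standard Gaussian and denoising is exact at a fixed level $\rho$. We optimize the long-run average error over all likelihood steps that stay in the hull, including steps that know the truth. As $n,J\to\infty$ with $J=o(n)$, the optimal particle error has a phase transition at $J=\rho\sqrt{n/(1+\rho^2)}$. Below this size it is optimal to ignore the data, and above it we find the optimal error exactly. We also find the optimal trade-off between accuracy and spread. It shows that an ensemble with the spread of independent samples captures only an $O(J/n)$ fraction of the signal. Finally, for Blade's continuous-time dynamics with the identity forward model, we prove a lower bound that holds at every iterate and for every annealing schedule.

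## 1 Introduction

Bayesian inversion estimates an unknown state $x^*\in\mathbb R^n$, together with its uncertainty, from a measurement

$$y=\mathcal G(x^*)+\sigma_y\epsilon,\qquad \epsilon\sim\mathcal N(0,I).\tag{1}$$

When $\mathcal G$ can be evaluated but not differentiated, ensemble methods replace derivatives by differences between particles. Their updates then lie in the affine hull of the ensemble, which has dimension at most $J-1$.

Blade (Zheng et al., 2025) combines such an update with a diffusion prior. Its authors prove a time-averaged $O(1/K)$ bound after $K$ iterations, up to score and linearization errors, in the limit of infinitely many particles. Their fluid experiment uses $J=512$ and $n=16384$. To bridge the gap, their Remark 3.1 observes that the prior step keeps supplying new directions, and that the particles collected over all iterations soon span $\mathbb R^n$.

This raises the question of whether more iterations, or a better likelihood step, can replace more particles. The difficulty is that the noise which supplies new directions also erases old ones. We compute the resulting balance for the prior $\mathcal N(0,I_n)$ with exact denoising.

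We prove three results for this prior.

- **A sharp threshold.** For fixed $\rho$ and $1\ll J\ll n$, we find the smallest long-run particle error over all likelihood steps confined to the hull. To leading order, the data help exactly when $J$ exceeds $\rho\sqrt{n/(1+\rho^2)}$ (Theorem 3.2).
- **The price of spread.** For fixed $\rho$, we bound the time-averaged distance from the hull to any target in terms of the ensemble covariance. An explicit step attains the bound when $1\ll J\ll n$ and the target has norm of order $\sqrt n$ (Theorem 3.4). Accuracy together with the spread of independent samples requires $J=\Omega(n)$ (Corollary 3.5).
- **A bound for Blade itself.** For $\mathcal G=I$ and unit noise, the main variant of Blade, run in continuous time with the true noise level, has an ensemble mean with expected squared error at least $n-4J$ at every iterate. The posterior mean has error $n/2$ (Theorem 4.1).

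## 2 Background

**Split Gibbs Sampling.** The split Gibbs sampler (Vono et al., 2019) couples the state $x$ to a copy $z$ through the penalty $\|x-z\|^2/(2\rho^2)$. The likelihood step updates $z$ using the data. The prior step draws $x$ from the prior conditioned on the observation $z$ at noise level $\rho$, which a diffusion model can implement (Wu et al., 2024). For the prior $\mathcal N(0,I_n)$ this step is

$$x=cz+\tau\xi,\qquad c=\frac1{1+\rho^2},\qquad \tau^2=1-c,\qquad \xi\sim\mathcal N(0,I_n).\tag{2}$$

**Ensemble Kalman Methods.** Ensemble Kalman inversion (Iglesias et al., 2013) and the interacting Langevin sampler ALDI (Garbuno-Inigo et al., 2020) stay in the span of their initial ensemble. Hotta and Ota (2020) show that the ensemble size bounds the degrees of freedom assimilated by one Kalman update. Al-Ghattas and Sanz-Alonso (2022) give sufficient ensemble sizes in terms of an effective dimension.

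**Leaving the Subspace.** Latz et al. (2026) add noise to every particle but one, and prove linear convergence for strongly convex least squares with a small ensemble. For sampling with diffusion priors, Liu et al. (2026) name the subspace restriction as a source of Blade's bias. Their sampler and that of Andry et al. (2026) use covariances obtained from the denoiser.

## 3 Method

We treat the likelihood step as a control to be optimized. Section 3.1 defines the admissible controls, Section 3.2 describes the optimal ones, and Section 3.3 states the bounds.

### 3.1 Span-confined likelihood steps

Throughout Section 3, $\rho>0$ is the same at every iteration, $J\ge2$, and

$$\alpha:=(J+1)/n\le1/4.$$

**Definition 3.1.** A *span-confined scheme* consists of ensembles $X_k=(x_k^{(j)})_{j\le J}$ and $Z_k=(z_k^{(j)})_{j\le J}$, adapted to a filtration $(\mathcal F_k)$, such that

$$z_k^{(j)}\in S_k:=\operatorname{aff}(X_k),\qquad x_{k+1}^{(j)}=cz_k^{(j)}+\tau\xi_k^{(j)}.$$

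The $\xi_k^{(j)}$ are independent standard Gaussian vectors, independent of $\mathcal F_k$. The initial particles are square integrable and affinely independent.

The choice of $Z_k$ is otherwise free. It may use the whole history, any forward model and its derivatives, and $x^*$ itself. We regard $x^*$ and $y$ as fixed.

The likelihood step of Blade (main) qualifies for every $\mathcal G$, step size and effective noise level, because it starts at $X_k$ and adds combinations of centered particles. So does any unlocalized ensemble Kalman update. Blade's diagonal variant and its optional noise-adding resampling step do not qualify.

Write $\bar z_k$ and $C_k$ for the mean and covariance of $Z_k$, with normalization $1/J$. Let $\lambda_k$ be the smallest eigenvalue of $C_k$ on the direction space of $S_k$. This is the finite-ensemble counterpart of the quantity $\lambda^*$ of Zheng et al.

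### 3.2 The projection scheme

Fix a target $u\ne0$, numbers $0\le\lambda\le\Lambda$, and $t\in\mathbb R$. The *projection scheme* chooses $Z_k\subset S_k$ as follows.

1. The mean $\bar z_k$ is the orthogonal projection of $tu$ onto $S_k$.
2. On the direction space of $S_k$, the covariance $C_k$ has eigenvalue $\Lambda$ along the projection of $u$, and $\lambda$ in the other $J-2$ directions. If that projection is zero, any direction may receive $\Lambda$.

Every mean and covariance on $S_k$ can be realized by $J$ points. If $\mathcal G$ is an unknown linear isometry, $y=\mathcal G(x^*)$, and $u$ is a multiple of $x^*$, both projections are least-squares problems in the values $\mathcal G(x_k^{(j)})$. In that case the scheme is derivative-free.

### 3.3 Theoretical analysis

We first consider the average squared relative error of the output particles,

$$\mathcal M_K=\frac1{KJ}\sum_{k=1}^K\sum_{j=1}^J\frac{\mathbb E\|x_k^{(j)}-x^*\|^2}{\|x^*\|^2}.$$

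**Theorem 3.2 (Phase transition).** *Fix $\rho>0$. Let $n,J\to\infty$ with $J=o(n)$, $\|x^*\|^2/n\to1$ and $J/(\tau\sqrt n)\to\omega\in[0,\infty]$. Then*

$$\inf\ \liminf_{K\to\infty}\mathcal M_K\ \longrightarrow\ \tau^2+\begin{cases}1,&\omega\le1,\\ 2/\omega-1/\omega^2,&\omega>1,\end{cases}\tag{3}$$

*where the infimum is over span-confined schemes. Projection schemes attain this limit, even with $\limsup$ in place of $\liminf$. For $\omega\le1$ it is attained by a scheme that uses neither $y$ nor $x^*$.*

All proofs are in Appendix A.

**Remark 3.3 (Interpretation).** Each prior step tilts the hull at random, and the hull gains at most about a fraction $J/n$ of the missing signal. At the same time, a direction with ensemble variance $\mu$ loses about a fraction $\mu_0/(\mu_0+\mu)$ of the signal it holds, where

$$\mu_0:=\rho^2(1+\rho^2)\,n/J.$$

To retain a constant share of the signal, the ensemble must therefore be stretched along it, with variance of order $(n/J)^2$. This stretch counts toward the particle error, and it becomes affordable at $J\asymp\sqrt n$.

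Such a stretched ensemble does not resemble posterior samples. The next theorem accounts for spread. For a target $u\neq0$, such as $x^*$ or the posterior mean, put

$$\mathcal E_K=\frac1K\sum_{k<K}\frac{\mathbb E\operatorname{dist}(u,S_k)^2}{\|u\|^2},\qquad V_K=\frac1K\sum_{k<K}\frac{\mathbb E\,u^\top C_ku}{\|u\|^2}.$$

A lower bound on $\mathcal E_K$ applies to every particle of $X_k$ or $Z_k$, and to every affine combination of them. For $\lambda,V\ge0$ define

$$\ell=\frac{\mu_0+\lambda}{1+\rho^2},\qquad \nu=\frac{JV}{n(\mu_0+\lambda)},\qquad R(\lambda,V)=\frac{\ell}{1+\ell}\cdot\frac{\sqrt{\nu+4}-\sqrt\nu}{2}.\tag{4}$$

We allow occasional violations of $\lambda_k\ge\lambda$ through the quantity

$$\delta=\frac1K+\frac1K\sum_{k<K}\mathbb E\Big[\Big(1+\frac{\operatorname{dist}(u,S_k)^2}{\|u\|^2}\Big)\mathbf 1\{\lambda_k<\lambda\}\Big].$$

It equals $1/K$ when there are no violations.

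**Theorem 3.4 (Accuracy versus spread).** *Let $\rho>0$, $\lambda\ge0$ and $u\ne0$.*

*(i) Every span-confined scheme with $V_K<\infty$ satisfies*

$$\mathcal E_K\ \ge\ R(\lambda,V_K)^2-6\alpha-\frac{6\delta}{\tau^2}-\sqrt{\frac{\delta V_K}{\mu_0}}.\tag{5}$$

*(ii) Let $J\ge8$ and $V\ge\lambda(J-1)/n$. There is a projection scheme with $\lambda_k\ge\lambda$, $V_K\to V$, and*

$$\limsup_{K\to\infty}\mathcal E_K\ \le\ R(\lambda,V)^2+3\alpha+\frac6J+\frac{n}{J\|u\|^2}.\tag{6}$$

For $\|u\|^2$ of order $n$, the two long-run bounds differ by $O(J/n+1/J)$, uniformly in $\rho$, $\lambda$ and $V$.

**Corollary 3.5.** *Consider span-confined schemes with $\lambda_k\ge\lambda$ almost surely for all $k$, and $\limsup_KV_K\le V$.*

*(a) Fix $\lambda,V>0$. Let $J\to\infty$, $J/n\to0$ and $\rho^2n/J\to0$, with $\|u\|^2$ of order $n$. The smallest long-run root-mean-square relative error of $\bar z_k$, as an estimate of $u$, tends to $\lambda/(1+\lambda)$.*

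*(b) If $\rho\le1$ and $\lambda=vn/J$ with $v>0$, then*

$$\liminf_{K\to\infty}\mathcal E_K\ \ge\ 1-\Big(6+\frac4v+\sqrt{\frac Vv}\Big)\frac{J+1}n.$$

**Remark 3.6.** The bound of Zheng et al. benefits from a large $\lambda^*$. Part (a) shows that a small ensemble can be accurate only if the corresponding eigenvalue is small.

**Relation to calibration.** Part (b) describes the spread of independent samples. An $n\times d$ standard Gaussian matrix has smallest singular value at least $\sqrt n-\sqrt d-s$, except with probability $e^{-s^2/2}$ (Davidson and Szarek, 2001). Hence $J$ independent Gaussian samples with covariance between $v_0I$ and $v_1I$ have $\lambda_k\ge v_0n/(16J)$, except with probability $e^{-n/32}$. They also have $V_K\le v_1$. With this spread, the hull captures no more of the target than a random subspace does, up to a constant factor.

**Other priors.** Suppose the prior is $p_0\otimes\mathcal N(0,I_n)$ with $p_0$ arbitrary. Denoising then factorizes, and projection onto the Gaussian coordinates preserves span confinement. Both lower bounds apply to the projected ensemble, provided it starts affinely independent. This covers Gaussian mixtures with identity covariances, on the orthogonal complement of the span of their means.

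**Comparison to prior work.** Theorem 3.4 of Zheng et al. concerns infinitely many particles, so there is no contradiction with it. The convergence result of Latz et al. (2026) uses an unperturbed particle, whereas (2) perturbs and shrinks every particle. The bound of Hotta and Ota (2020) concerns one update. Lower bounds for isotropic random search (Jägersküpper, 2008) use the same small gain from a random direction, but they limit the speed of convergence. Our bounds limit the error after arbitrarily many iterations, and we know of no earlier result that optimizes this error over all span-confined steps.

Our quadratic potential follows the standard verification argument for linear control with multiplicative noise (Wonham, 1967). The balance between gain and loss of alignment resembles that in online principal component analysis (Wang and Lu, 2016).

## 4 Example: Blade on Gaussian denoising

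We now analyze Blade itself, with no assumption on its spread. Let $\mathcal G=I$ and $x^*\sim\mathcal N(0,I_n)$ in (1). With effective noise level $\tilde\sigma>0$, the finite-particle likelihood step of Blade (main) is

$$dz^{(j)}=-C_t\Big[\frac{z^{(j)}-y}{\tilde\sigma^2}+\frac{z^{(j)}-x^{(j)}}{\rho^2}\Big]dt+\frac{n+1}J(z^{(j)}-\bar z)\,dt+\sqrt2\,C_t^{1/2}dW^{(j)},\tag{7}$$

started at $z^{(j)}=x^{(j)}$. Here $C_t^{1/2}$ is the $n\times J$ matrix of centered particles divided by $\sqrt J$, and the $W^{(j)}$ are independent Brownian motions in $\mathbb R^J$.

**Theorem 4.1 (Every iterate, every schedule).** *Alternate (7) with (2), starting from an ensemble independent of $(x^*,\epsilon)$. Use any deterministic finite time horizons in (7) and any deterministic schedule $\rho_k\ge\rho_{\min}>0$. For all $J\ge2$ and $K\ge0$, the ensemble mean satisfies*

$$\mathbb E\|\bar x_K-x^*\|^2\ \ge\ n-\frac{4(J-1)}{\tilde\sigma^2+\rho_{\min}^2}.\tag{8}$$

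**Remark 4.2.** In this example the score and the statistical linearization are exact. The accumulated particles span $\mathbb R^n$ almost surely once $KJ\ge n$. Nevertheless, for fixed $\tilde\sigma$ and $J=o(n)$, Blade removes a vanishing fraction of the prior error $n$. The posterior mean has error $n\sigma_y^2/(1+\sigma_y^2)$. Full accumulated rank therefore does not certify accuracy.

By (8), removing a fixed fraction of the error requires $\tilde\sigma=O(\sqrt{J/n})$. Zheng et al. tune $\tilde\sigma$ to $0.17$ at $\sigma_y=1$, with $\sqrt{J/n}\approx0.18$. This agreement is only suggestive, since their problem is nonlinear and non-Gaussian.

## 5 Conclusion

Under a standard Gaussian prior, the prior step does not remove the subspace restriction. In the long run, span-confined steps need about $\tau\sqrt n$ particles before the data improve the particle error. They need order $n$ particles to be accurate with the spread of independent samples. A finite-particle guarantee for Blade must therefore use large ensembles, exploit further structure of the prior, or allow moves outside the hull.

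The sharp constants rely on isotropy, and Theorems 3.2 and 3.4 concern time averages at a fixed $\rho$. We do not determine the threshold for priors with decaying spectra, where an effective dimension may replace $n$.

## A Theory

### A.1 Notation

Put $d=J-1$. The direction space $L_k$ of $S_k$ has dimension $d$ almost surely. Let $P_k$ be the orthogonal projection onto $L_k$, and let $Q_k=I-P_k$. With $\hat u=u/\|u\|$, define

$$e_k=Q_ku,\qquad o_k=Q_k\bar x_k=Q_k\bar z_k,\qquad a_k=\|P_k\hat u\|^2,\qquad b_k=1-a_k.$$

Then $r_k:=\operatorname{dist}(u,S_k)=\|e_k-o_k\|$. Write $\operatorname{Av}[F]=K^{-1}\sum_{k<K}\mathbb EF_k$. Finally, set

$$\beta(\mu)=\frac{\mu_0}{\mu_0+\mu},\qquad \gamma_*=\frac Jn\beta(\lambda)=\frac{\rho^2}\ell,\qquad \bar\gamma=\frac{\gamma_*}{1-\alpha}\le\frac{4\alpha}3.$$

In this notation $\nu=\gamma_*V/\mu_0$.

### A.2 Proofs

**Lemma A.1 (Motion of the hull).** *Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $C_k$ on $L_k$, with eigenvalues $\mu_1,\dots,\mu_d$. Then*

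$$\mathbb E[Q_{k+1}\mid\mathcal F_k]=(1-\gamma_k)Q_k+\sum_i\beta_iv_iv_i^\top,\qquad \gamma_k=\frac{\sum_i\beta_i}{n-d}.\tag{9}$$

*The $\beta_i$ are deterministic continuous functions of the eigenvalues, and*

$$(1-\alpha)\beta(\mu_i)\le\beta_i\le\beta(\mu_i).\tag{10}$$

*For every fixed $p\in\mathbb R^n$,*

$$\mathbb E[\operatorname{dist}(p,S_{k+1})^2\mid\mathcal F_k]=(1-\gamma_k)\|Q_kp-co_k\|^2+\sum_i\beta_i\langle v_i,p-c\bar z_k\rangle^2+\frac{\tau^2(n-d)}J.\tag{11}$$

*If $J\ge3$, then $\operatorname{Var}(a_{k+1}\mid\mathcal F_k)\le C/n$ for an absolute constant $C$.*

*Proof.* Condition on $\mathcal F_k$ and view ensembles as $n\times J$ matrices. By the singular value decomposition, there is a $J\times d$ matrix $H$, with orthonormal columns orthogonal to $\mathbf 1$, such that $Z_kH$ has columns $\sqrt{J\mu_i}\,v_i$. Thus $L_{k+1}$ is the range of $A=X_{k+1}H/\tau$. Its columns are

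$$s_iv_i+g_i,\qquad s_i^2=n\mu_i/\mu_0,$$

with independent standard Gaussian vectors $g_i$. Moreover $\bar x_{k+1}=c\bar z_k+\tau J^{-1/2}g_0$, where $g_0$ is standard Gaussian and independent of $A$.

The law of $L_{k+1}$ is invariant under orthogonal maps that fix $L_k$ pointwise. It is also invariant under each reflection $v_i\mapsto-v_i$, since the sign of a column does not affect the range. Hence $\mathbb EQ_{k+1}$ is scalar on $L_k^\perp$ and diagonal in the $v_i$, with no cross terms. Taking the trace gives (9). By rotation, $\beta_i=\mathbb E\operatorname{dist}(v_i,L_{k+1})^2$ depends only on the eigenvalues, and it is continuous by dominated convergence. Formula (11) follows from (9) and the independence of $g_0$.

For the upper bound in (10), use column $i$ alone:

$$\beta_i\le\min_{q\in\mathbb R}\mathbb E\|v_i-q(s_iv_i+g_i)\|^2=\frac n{n+s_i^2}=\beta(\mu_i).$$

For the lower bound, let $h=A^\top v_i$, $B=(I-v_iv_i^\top)A$ and $M=B^\top B$. Then $h$ and $B$ are independent, $\mathbb E\|h\|^2=s_i^2+d$, and

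$$\operatorname{dist}(v_i,L_{k+1})^2=\min_{q\in\mathbb R^d}\{(1-h^\top q)^2+q^\top Mq\}=\frac1{1+h^\top M^{-1}h}.$$

For a fixed unit vector $q$, the number $1/(q^\top M^{-1}q)$ is the squared distance from $Bq$ to the independent subspace $B(q^\perp)$ inside $v_i^\perp$. Given that subspace, it is noncentral chi-squared with $n-d$ degrees of freedom, so it stochastically dominates $\chi^2_{n-d}$. Therefore $\mathbb E\,q^\top M^{-1}q\le1/(n-d-2)$. Jensen's inequality gives

$$\beta_i\ge\frac{n-d-2}{n-2+s_i^2}\ge(1-\alpha)\beta(\mu_i).$$

For the variance, write $1-a_{k+1}=\min_q\|\hat u-Aq\|^2$. This bounded function of $A$ is smooth outside an algebraic set of codimension at least two. Its gradient is $-2(Q_{k+1}\hat u)(A^+\hat u)^\top$, where $A^+$ is the pseudoinverse. The Gaussian Poincaré inequality gives

$$\operatorname{Var}(a_{k+1})\le4\,\mathbb E\|A^+\|^2\le4\,\mathbb E\|(Q_kA)^+\|^2.$$

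The matrix $Q_kA$ is standard Gaussian of size $(d+m)\times d$, with $m=n-2d\ge n/2$. For $d\ge2$, $m\ge4$ and $s\ge1$, the norm of its pseudoinverse exceeds $se\sqrt{d+m}/(m+1)$ with probability at most $s^{-(m+1)}$ (Halko et al., 2011, Proposition 10.4). Integrating this tail gives the bound $C/n$. ∎

We will use two consequences of the lemma:

$$\mathbb E[a_{k+1}\mid\mathcal F_k]=a_k+\gamma_kb_k-\sum_i\beta_i\langle v_i,\hat u\rangle^2,\qquad \gamma_k\le\bar\gamma+\tfrac13\mathbf 1\{\lambda_k<\lambda\}.\tag{12}$$

**Lemma A.2 (A quadratic identity).** *For $\gamma\in[0,1)$ let*

$$w=1-(1-\gamma)c^2,\qquad \kappa(\gamma)=\frac w{1-(1-\gamma)c},\qquad \theta(\gamma)=(1-\gamma)\Big(\frac{\rho^2}{\rho^2+\gamma}\Big)^2.$$

*Then $w\ge\tau^2$ and $1\le\kappa\le1+c$. For all vectors $e,o$,*

$$(1-\gamma)\|\kappa e-co\|^2-\|\kappa e-o\|^2=-w\big(\|e-o\|^2-\theta\|e\|^2\big).\tag{13}$$

*Proof.* Put $g=1-\gamma$. The bounds follow from $w\ge1-c$ and $\kappa=1+gc(1-c)/(1-gc)$. On the left of (13), the coefficients of $\|o\|^2$, $\langle e,o\rangle$ and $\|e\|^2$ are $-w$, $2w$ and $-\gamma\kappa^2$. We have $(1-gc)^2-\gamma w=g(1-c)^2$, together with $1-gc=c(\rho^2+\gamma)$ and $1-c=c\rho^2$. These give $\gamma\kappa^2=w(1-\theta)$. ∎

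**Lemma A.3 (Distance from alignment).** *Every span-confined scheme satisfies*

$$\mathcal E_K\ge\theta(\bar\gamma)\operatorname{Av}[b]-5\delta/\tau^2.$$

*Proof.* We may assume $\mathcal E_K<\infty$. Take $w,\kappa,\theta$ at $\gamma=\bar\gamma$, and let

$$D_k=\operatorname{dist}(\kappa u,S_k)^2=\|\kappa e_k-o_k\|^2.$$

Since $1\le\kappa\le1+c$, both $D_k$ and $\|\kappa e_k-co_k\|^2$ are at most $2(\|u\|^2+r_k^2)$. Apply (11) with $p=\kappa u$ and discard its last two terms. By (12) and (13),

$$w\,\mathbb E\big[r_k^2-\theta\|e_k\|^2\big]\ge\mathbb ED_k-\mathbb ED_{k+1}-\mathbb E\big[(\|u\|^2+r_k^2)\mathbf 1\{\lambda_k<\lambda\}\big].$$

Let $m<K$ be the last index with $\mathbb Er_m^2\le\|u\|^2$. If there is none, then $\mathcal E_K\ge1$ and the lemma holds. Otherwise $\mathbb ED_m\le4\|u\|^2$, and summing over $k<m$ gives

$$\sum_{k<m}\mathbb E\big[r_k^2-\theta\|e_k\|^2\big]\ge-\frac{(3+K\delta)\|u\|^2}{\tau^2}.$$

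The term with $k=m$ is at least $-\|u\|^2$, and the terms with $m<k<K$ are nonnegative. Divide by $K\|u\|^2$ and use $K\delta\ge1$ and $\tau\le1$. ∎

**Lemma A.4 (The projection scheme).** *For the projection scheme, $\gamma_k$ equals a constant $\gamma$, and the coefficient in (9) of the direction with variance $\Lambda$ equals a constant $\beta_\Lambda$. Neither depends on $t$. With $a=\gamma/(\gamma+\beta_\Lambda)$:*

1. *$\mathbb Ea_k\to a$ and $V_K\to\Lambda a$.*
2. *If $t=\kappa(\gamma)/c$, then $\limsup_K\mathcal E_K\le\theta(\gamma)(1-a)+n/(J\|u\|^2)$.*
3. *If $t\in\{0,1\}$, then $\limsup_k\mathbb E\|o_k\|^2\le\gamma\|u\|^2/\tau^2+n/J$.*

*Proof.* The eigenvalues of $C_k$ are constant, so the coefficients are too. Since $\bar z_k=o_k+tP_ku$, all particles are square integrable by induction. By (12),

$$\mathbb Ea_{k+1}=\gamma+(1-\gamma-\beta_\Lambda)\mathbb Ea_k,\qquad 0<\gamma+\beta_\Lambda\le4/3.$$

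Together with $\hat u^\top C_k\hat u=\Lambda a_k$, this proves the first claim.

If $t=\kappa/c$, the middle term of (11) vanishes at $p=\kappa u$. With $D_k=\operatorname{dist}(\kappa u,S_k)^2$, identity (13) gives

$$w\,\mathbb E\big[r_k^2-\theta\|e_k\|^2\big]=\mathbb ED_k-\mathbb ED_{k+1}+\tau^2(n-d)/J.$$

Average over $k<K$, and use $D_K\ge0$ and $w\ge\tau^2$. This proves the second claim.

For $t\in\{0,1\}$, formula (11) at $p=0$ gives

$$\mathbb E\|o_{k+1}\|^2\le c^2\,\mathbb E\|o_k\|^2+\beta_\Lambda\|u\|^2\,\mathbb Ea_k+\tau^2n/J.$$

The third claim follows from $\beta_\Lambda a\le\gamma$ and $1-c^2\ge\tau^2$. ∎

**Proof of Theorem 3.2.** Take $u=x^*/c$ and $\lambda=0$, and put $T_k=\operatorname{tr}C_k/\|u\|^2$. By (2),

$$\mathcal M_K=\frac{\tau^2n}{\|x^*\|^2}+\operatorname{Av}\Big[\frac{\|\bar z-u\|^2}{\|u\|^2}+T\Big].\tag{14}$$

In the limit considered, $\bar\gamma\sim J/n\to0$ and $\mu_0/\|u\|^2\sim\tau^2/J\to0$.

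*Lower bound.* We have $\|\bar z_k-u\|\ge r_k$, $\delta=1/K$ and $\theta(\bar\gamma)\to1$. By Lemma A.3, it suffices to bound $\operatorname{Av}[b+T]$ from below. Fix $\varepsilon>0$ and set

$$\chi=\min\Big\{1,\frac{(1-\alpha)\mu_0}{\bar\gamma\|u\|^2}\Big\}\longrightarrow\min\{1,\omega^{-2}\}.$$

Each $\mu_i$ is at most $\operatorname{tr}C_k$. Once $\mu_0/\|u\|^2\le\varepsilon$, inequality (10) therefore gives $\beta_i\ge\bar\gamma\chi/(T_k+\varepsilon)$. By (12),

$$0\le\mathbb E[a_{k+1}\mid\mathcal F_k]\le a_k+\bar\gamma h_k,\qquad h_k:=1-a_k-\frac{\chi a_k}{T_k+\varepsilon}.$$

Square this inequality and add the conditional variance from Lemma A.1:

$$\mathbb E[a_{k+1}^2\mid\mathcal F_k]\le a_k^2+2\bar\gamma a_kh_k+\bar\gamma^2(1+1/\varepsilon)^2+C/n.$$

Averaging, and using $n\bar\gamma\ge J$, we obtain

$$\operatorname{Av}[ah]\ge-\frac1{2\bar\gamma K}-\frac{\bar\gamma}2(1+1/\varepsilon)^2-\frac C{2J}.\tag{15}$$

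On the other hand, the arithmetic–geometric mean inequality gives, pointwise,

$$\begin{aligned}b_k+T_k+\varepsilon-a_kh_k&=(1-a_k)^2+(T_k+\varepsilon)+\frac{\chi a_k^2}{T_k+\varepsilon}\\&\ge(1-a_k)^2+2\sqrt\chi\,a_k\ \ge\ 2\sqrt\chi-\chi.\end{aligned}$$

Combine this with (15). Let $K\to\infty$, then $n\to\infty$, then $\varepsilon\to0$. The error terms do not depend on the scheme, so the lower bound in (3) follows.

*Upper bound.* Use projection schemes with $\lambda=0$ and $t\in\{0,1\}$. By Lemma A.4, $\limsup_k\mathbb E\|o_k\|^2=o(\|u\|^2)$.

For $\omega\le1$ take $t=\Lambda=0$, which does not use $u$. Then $\bar z_k=o_k$ and $T_k=0$, so the long-run value of (14) is $\tau^2+1+o(1)$.

For $\omega>1$ take $t=1$ and $\Lambda=T\|u\|^2$, with $T>0$ fixed. By (9) and (10), $\gamma\sim J/n$ and $\beta_\Lambda\sim\tau^2/(TJ)$. Hence $1-a\to1/(1+\omega^2T)$. Since $\bar z_k-u=o_k-e_k$, the long-run value of (14) is at most

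$$\tau^2+T+\frac1{1+\omega^2T}+o(1).$$

Choose $T=(\omega-1)/\omega^2$ if $\omega<\infty$, and let $T\to0$ otherwise. ∎

**Proof of Theorem 3.4.** Put $\psi=(\sqrt{\nu+4}-\sqrt\nu)/2$ and $F(b)=b+\sqrt{\nu b}$. Then $F(\psi^2)=1$, and $F$ has slope at least one.

*(i)* Write $V=V_K$, $a=\operatorname{Av}[a_k]$ and $b=1-a$. Averaging (12) gives

$$\operatorname{Av}\Big[\sum_i\beta_i\langle v_i,\hat u\rangle^2\Big]\le\bar\gamma b+\delta.$$

We also have

$$\operatorname{Av}\Big[\sum_i\frac{\langle v_i,\hat u\rangle^2}{\beta(\mu_i)}\Big]=a+\frac V{\mu_0}.$$

The Cauchy–Schwarz inequality and (10) now give

$$(1-\alpha)a^2\le(\bar\gamma b+\delta)(a+V/\mu_0).$$

With $s=(1-\alpha)a$, this implies $s^2\le(\bar\gamma+\delta)s+\nu b+\delta V/\mu_0$. Hence

$$1-b-\alpha\le s\le\bar\gamma+\delta+\sqrt{\nu b}+\sqrt{\delta V/\mu_0}.$$

This is a lower bound on $F(b)$, and it yields

$$b\ge\psi^2-\alpha-\bar\gamma-\delta-\sqrt{\delta V/\mu_0}.$$

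Since $\bar\gamma=\rho^2/((1-\alpha)\ell)$, we also have

$$1\ge\theta(\bar\gamma)\ge\Big(\frac\ell{1+\ell}\Big)^2-\bar\gamma-2\alpha.$$

Insert both bounds into Lemma A.3. As $3\alpha+2\bar\gamma\le6\alpha$, inequality (5) follows.

*(ii)* Use Lemma A.4 with $t=\kappa(\gamma)/c$. At $\Lambda=\lambda$ all the $\beta_i$ are equal by symmetry, so $a=d/n$. The function $\Lambda\mapsto\Lambda a$ is continuous. It is unbounded because $\gamma\ge\beta_\Lambda/(n-d)$ implies $a\ge1/n$. We can therefore choose $\Lambda\ge\lambda$ with $\Lambda a=V$.

Let $b=1-a$ and $\varepsilon=\alpha+2/J\le1/2$. The $J-2$ directions of variance $\lambda$ give $\gamma\ge(1-\varepsilon)\gamma_*$, by (9) and (10). Since $\gamma b=\beta_\Lambda a$ and $\Lambda\beta_\Lambda\le\mu_0$,

$$(1-\varepsilon)\nu b\le\frac{\gamma bV}{\mu_0}=\frac{\Lambda\beta_\Lambda}{\mu_0}a^2\le a^2.$$

Thus $(1-\varepsilon)F(b)\le a+b=1$. It follows that $F(b)\le1+2\varepsilon$, and so $b\le\psi^2+2\varepsilon$. Moreover,

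$$\theta(\gamma)\le\Big(\frac\ell{\ell+1-\varepsilon}\Big)^2\le\Big(\frac\ell{1+\ell}\Big)^2+\varepsilon.$$

The last step holds because the two fractions lie in $[0,1]$ and differ by at most $\varepsilon\ell/((\ell+1)(\ell+\frac12))\le\varepsilon/2$. Hence $\theta(\gamma)b\le R(\lambda,V)^2+3\varepsilon$, and Lemma A.4 gives (6). ∎

**Proof of Corollary 3.5.** Here $\delta=1/K$, and $R$ is continuous and decreasing in $V$.

In (a), $\ell\to\lambda$ and $\nu\to0$, so (5) gives the lower bound. For the upper bound, use the scheme of Theorem 3.4(ii) with $\Lambda=\lambda$. It has $V_K\to\lambda d/n$, which is eventually below $V$. Its mean satisfies

$$\|\bar z_k-u\|^2=r_k^2+(t-1)^2a_k\|u\|^2,$$

where $1\le t\le2+\rho^2$ and $\mathbb Ea_k\to d/n$. The second term is negligible, and (6) applies.

In (b), $\ell\ge vn/(2J)$ and $\nu\le(V/v)(J/n)^2$. Since $\psi^2=1-\sqrt\nu\,\psi\ge1-\sqrt\nu$, we have $R^2\ge1-2/\ell-\sqrt\nu$. Substitute this into (5). ∎

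**Proof of Theorem 4.1.** Consider one iteration, and put $p=\tilde\sigma^{-2}+\rho^{-2}$ and $\vartheta=\rho^2/(\rho^2+\tilde\sigma^2)$. The centered particles $\tilde z^{(j)}=z^{(j)}-\bar z$ solve

$$d\tilde z^{(j)}=\Big[-pC_t\tilde z^{(j)}+\rho^{-2}C_t(x^{(j)}-\bar x)+\frac{n+1}J\tilde z^{(j)}\Big]dt+\sqrt2\,C_t^{1/2}d(W^{(j)}-\bar W).$$

This closed system has locally Lipschitz coefficients. By Itô's formula, the drift of $\varphi=\operatorname{tr}C_t$, with initial value $\varphi_0$, is at most

$$-\frac{2p}J\varphi^2+\frac2{\rho^2}\varphi^{3/2}\varphi_0^{1/2}+\frac{2(n+J)}J\varphi.$$

This expression is bounded above in $\varphi$, so the unique strong solution does not explode.

Let $L$ be the span of the initial centered particles. Every coefficient of the system is a combination of the $\tilde z^{(i)}$. Their components orthogonal to $L$ thus solve a homogeneous linear equation with zero initial value. Hence the range of $C_t$ stays in $L$, and $\dim L\le d$.

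Neither this system nor the centered form of (2) involves $y$. The entire sequence of covariance paths is therefore determined by the initial ensemble and the algorithm's noise.

The mean solves

$$d\bar z=-pC_t\big(\bar z-\bar x-\vartheta(y-\bar x)\big)dt+\sqrt2\,C_t^{1/2}d\bar W.$$

Let $\Phi_t$ solve $\dot\Phi_t=-pC_t\Phi_t$ with $\Phi_0=I$, and let $\Phi$ be its value at the end of the step. Then $\|\Phi\|\le1$ because $C_t\succeq0$. The range of $I-\Phi=p\int C_t\Phi_t\,dt$ lies in $L$. At the end of the step,

$$\bar z=\bar x+\vartheta(I-\Phi)(y-\bar x)+(\text{a term not involving }y).$$

By induction, $\bar x_k=M_ky+N_k$, where $(M_k,N_k)$ is independent of $(x^*,\epsilon)$ and $M_0=0$. Using the values of $c,\vartheta,\Phi$ at iteration $k$,

$$M_{k+1}=cM_k+c\vartheta(I-\Phi)(I-M_k).$$

Equivalently,

$$I-M_{k+1}=(1-c)I+c\big((1-\vartheta)I+\vartheta\Phi\big)(I-M_k).$$

The second form shows by induction that $\|I-M_k\|\le1$. Hence $(I-\Phi)(I-M_k)$ has rank at most $d$ and norm at most $2$, so its trace is at most $2d$. Since $c\vartheta=(1-c)/(\rho_k^2+\tilde\sigma^2)$, the first form gives

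$$\operatorname{tr}M_{k+1}\le c\operatorname{tr}M_k+(1-c)\frac{2d}{\tilde\sigma^2+\rho_{\min}^2}.$$

Therefore $\operatorname{tr}M_K\le2d/(\tilde\sigma^2+\rho_{\min}^2)$ almost surely. Finally, condition on $(M_K,N_K,\epsilon)$ and integrate over $x^*\sim\mathcal N(0,I_n)$:

$$\mathbb E\|\bar x_K-x^*\|^2\ge\mathbb E\|I-M_K\|_F^2\ge n-2\,\mathbb E\operatorname{tr}M_K.$$

This proves (8). ∎
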